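\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Generalized Sherrington--Kirkpatrick glasses with arbitrarily many jumps of the order parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether reflection symmetry prevents jumps of the Parisi function $q(x)$ in the generalized Sherrington--Kirkpatrick model, and prove that it does not. Every nonzero symmetric spin operator, the Ising spin included, admits arbitrarily small traceless splittings of its levels for which $q(x)$ has at least any given number of jumps in some interval of low temperatures. The splitting, which requires large multiplicities, may keep or break the symmetry. A rescaled piece of $q(x)$ can be made to approximate any bounded nondecreasing profile.
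\end{abstract}

\maketitle

\section{Introduction}

The Sherrington--Kirkpatrick (SK) model~\cite{SK} is the standard example of a glass whose Parisi order parameter $q(x)$ is continuous. In the generalized SK (GSK) model the random pair interaction is kept, and the Ising spin is replaced by a traceless diagonal operator $\hat U$. These models are usually divided into two classes, according to whether the spectrum of $\hat U$ is symmetric under reflection.

Expansions near the transition temperature $T_c$ support this division. For symmetric operators they give a glass of the SK type~\cite{sym}. For nonsymmetric operators Schelkacheva, Tareyeva and Chtchelkatchev~\cite{STC} found a function $q(x)$ that varies only near a point $\tilde x>0$ and has a jump there. They left open whether this jump belongs to the model or to the approximation. Their result suggests a wider question. \emph{How many jumps can be produced by the choice of $\hat U$ alone, and does reflection symmetry rule them out?}

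A jump of $q(x)$ is a gap in the support of the Parisi measure. For the Ising spin there is none. Zhou proved this near $T_c$~\cite{Zhou}, and Lopatto at all positive temperatures~\cite{Lop}; see Refs.~\cite{LopField,Chen0} for an external field and for zero temperature. Jumps are known to occur with multispin interactions~\cite{CL,Gardner}. Talagrand built spherical models with many separated overlap regions~\cite{Tal}. Aronow and Lopatto obtained $k$ steps of replica symmetry breaking, for every $k$, by adding Ising $p$-spin terms of higher and higher order~\cite{AL}. With pair interactions, a jump is predicted for multicomponent spins, as in the Potts glass~\cite{GKS}. We know of no published proof of even one jump in a GSK model.

Here we prove that there can be arbitrarily many, in both symmetry classes. We start from any symmetric $\hat U_0\ne0$ and split its levels by a suitable, arbitrarily small amount. In an interval of low temperatures the Parisi measure then approximates a prescribed measure, gaps included, in a narrow window at the top of its support. In particular, the absence of jumps at all temperatures in the SK model does not survive small changes of the spin. We use no multispin term and no external field, and the self-overlap takes its equilibrium value.

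The construction has three ingredients. The frozen glass of the spins $\hat U_0$ generates a random field, which is almost uniformly distributed on the scale of the splitting. In this field we place a small Ising component just beyond its Almeida--Thouless instability~\cite{AT}. This opens a window in which $x\approx\frac12$ and the stability is nearly marginal throughout. Finally, each of several rare levels disturbs the marginality near one chosen overlap, and together they determine the shape of $q(x)$.

\section{GSK model and construction of the glass state}

\subsection{Parisi equations and the result}

The Hamiltonian is $\hat H=-\sum_{i<j}J_{ij}\hat U_i\hat U_j$ on $N$ sites, with independent centered Gaussian $J_{ij}$ of variance $1/N$. Let $\mu$ be the distribution of the eigenvalues of $\hat U$. More generally, $\mu$ may be any compactly supported law other than a point mass. Put $\beta=1/T$.

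For $D\in\mathbb R$ and a compactly supported probability measure $\zeta$ on $[0,\infty)$, let $x(q)=\zeta([0,q])$, and let $\Phi$ solve
\begin{equation}\label{pde}
\Phi_q+\tfrac12\big(\Phi_{hh}+\beta x\Phi_h^2\big)=0,\qquad
\Phi(q,h)=\frac1\beta\log\int e^{\beta hu+\beta^2(D-q)u^2/2}d\mu(u)\quad\text{for }q\ge\max\supp\zeta .
\end{equation}
We use the Parisi formula for bounded spins~\cite{Pan,MP} in the form stated in Sec.~1.3 of Ref.~\cite{Chen}:
\begin{equation}\label{parisi}
p:=\lim_{N\to\infty}\frac1N\E\log\int e^{-\beta H}d\mu^{\otimes N}=\sup_{D\ge0}\inf_\zeta\mathcal P(D,\zeta),\qquad
\mathcal P=\beta\Phi(0,0)+\frac{\beta^2}4\Big(\int q^2d\zeta-D^2\Big).
\end{equation}
The infimum is differentiable in $D$ (Proposition 2.3 of Ref.~\cite{Chen}). A \emph{solution} is a maximizing $D$ together with a minimizing $\zeta$. Such a $\zeta$ is a Parisi measure, and $q(x)$ is the inverse of $x(q)$.

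Write $M=\Phi_h$, and let $dX_q=\beta xM(q,X_q)dq+dB_q$, $X_0=0$, where $B$ is a Brownian motion. Set
\[
\Gamma(q)=\E M(q,X_q)^2,\qquad K(q)=\E M_h(q,X_q),\qquad R(q)=\E M_h(q,X_q)^2,\qquad \chi(q)=\beta\int_q^Dx .
\]
We take the following standard facts from Refs.~\cite{AC,JT,Chen}. Their proofs apply to any bounded spin.
\begin{itemize}
\item $\Phi$ and its $h$-derivatives depend continuously on $(\mu,\beta,D,\zeta)$. By the cascade representation, $\beta^{1-m}\partial_h^m\Phi$ is the mean of the $m$th cumulant of a random reweighting of $\mu$.
\item $M(q,X_q)$ is a martingale, $\Gamma'=R$, and $K'=-\beta xR$.
\item The first variation of $\mathcal P$ in $\zeta$ is $\frac{\beta^2}2\int G\,d(\delta\zeta)$, where $G'=q-\Gamma$. We normalize $\min G=0$.
\end{itemize}
Since $G$ increases beyond $\max u^2$, the infimum may be restricted to a compact set. Also $\inf_\zeta\mathcal P\to-\infty$ as $D\to\infty$. Hence solutions exist.

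Let $\langle\cdot\rangle$ be the single-site average in Eq.~\eqref{pde} at $(q,X_q)$, for any $q\ge\max\supp\zeta$. Then $\partial_D\mathcal P=\frac{\beta^2}{2}(\E\langle u^2\rangle-D)$, which is positive at $D=0$. So a solution satisfies
\begin{equation}\label{self}
D=\E\langle u^2\rangle .
\end{equation}
Consequently $\Gamma<D$, $G>0$ on $[D,\infty)$, $\supp\zeta\subset[0,D)$, and $K(D)=\beta G'(D)$. Moreover $G''=1-R$, and
\begin{equation}\label{opt}
G=G'=0,\qquad R\le1,\qquad K=\chi\qquad\text{on }\supp\zeta .
\end{equation}
The relations for $G$, $G'$ and $R$ hold because support points minimize $G$; at $q=0$ one also uses $G'(0)\le0$. Integration by parts from a support point then gives $\int_q^DxG''=G'(D)$. This reads $\chi(q)=K(D)+\beta\int_q^DxR=K(q)$.

Fix a probability measure $\alpha$ on $(0,1)$, the desired shape, and put $A=\{0,1\}\cup\supp\alpha$. Let $t$ be an increasing affine function of $q$, and let $\kappa>0$. We keep the letters $\zeta$ and $x$ when we change coordinates. A solution \emph{reproduces $\alpha$ to accuracy $\eta$} if
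\begin{enumerate}
\item[(i)] $G>0$ at every $t\ge0$ with $\dist(t,A)\ge\eta$, so that no such $t$ lies in $\supp\zeta$;
\item[(ii)] every point of $A$ is at distance less than $\eta$ from $\supp\zeta$;
\item[(iii)] $\int_\eta^{1-\eta}\big|\kappa^{-1}\big(x(t)-\frac12\big)-\alpha((0,t])\big|\,dt<\eta$.
\end{enumerate}

\begin{theorem}
Let $\mu_0\ne\delta_0$ be symmetric and finitely supported, let $\alpha$ be as above, and let $0<\eta<\frac12$. There are a symmetric finitely supported law $\mu_1$ on $[-\eta,\eta]$, a number $\beta_*>1/\eta$ and constants $a,\ell,\kappa>0$ with the following property. For all $(\mu,\beta)$ close enough to $(\mu_0*\mu_1,\beta_*)$, every solution reproduces $\alpha$ to accuracy $\eta$ in the coordinate $t=(q-D+a)/\ell$.
\end{theorem}

Closeness of laws refers to the weak topology on any fixed bounded interval. The rest of this section is the proof. Rescaling $\hat U$ and $\beta$, we assume $\max\supp\mu_0=1$.

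\subsection{The low-temperature limit}

We first reduce the model to a local problem near $q=D$. Its data form a \emph{list}: finitely many pairs $(w_j,\nu_j)$, where the $w_j>0$ are distinct and $\nu_j$ is a finitely supported law with smallest point $0$ and largest point $b_j>0$.

Given a probability measure $\zeta$ on $s\ge0$, put $x(s)=\zeta([s,\infty))$. For each entry, omitting the index $j$, define $n(s,z)$ and $\rho(s,z)$ by
\begin{gather}
n_s=\tfrac12n_{zz}+xnn_z,\qquad n(0,z)=\partial_z\log\int e^{zv}d\nu(v),\label{burgers}\\
\rho(s,z)=\E\exp\Big(-\int_s^\infty x(s')\,n_z(s',Y_{s'})\,ds'\Big),\qquad dY=-xn\,ds'+dB,\quad Y_s=z.\label{rho}
\end{gather}
The function $n(s,\cdot)$ increases from $0$ to $b$, and $0\le\rho\le1$. By the Feynman--Kac formula, $\rho$ is the limit as $S\to\infty$ of the bounded solutions of
\begin{equation}\label{fp}
-\rho_s=\tfrac12\rho_{zz}-(xn\rho)_z
\end{equation}
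with $\rho(S,\cdot)=1$. It is thus a field density that starts out flat. Put
\[
k(s)=\sum_jw_j\int\rho_j\,n_{j,z}\,dz,\qquad \mathcal R(s)=\sum_jw_j\int\rho_j\,n_{j,z}^2\,dz .
\]
These functions are continuous, and Eqs.~\eqref{burgers} and \eqref{fp} give $k'=x\mathcal R$. Let $s_+=\sup\supp\zeta\le\infty$. We call $(\zeta,g)$ a \emph{local solution} if
\begin{gather}
k(s)=\int_0^sx,\qquad \mathcal R(s)\le1\qquad\text{for }s\in\supp\zeta,\label{L1}\\
g''=1-\mathcal R,\qquad 0\le g(s)\le\tfrac12\dist(s,\supp\zeta)^2\qquad\text{for }0\le s<s_+.\label{L2}
\end{gather}

To realize a list, take $\lambda>0$, numbers $h_j\ge4$ and a small $\theta>0$, and set
\begin{equation}\label{family}
\beta=\lambda\theta^{-3},\qquad \mu_1=\text{law of }\theta\sum_j(V_j-V_j'),\qquad \mu=\mu_0*\mu_1,\qquad s=(\beta\theta)^2(D-q).
\end{equation}
All the variables are independent, and $V_j,V_j'$ have law proportional to $e^{-\beta\theta h_jv}d\nu_j(v)$.

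\begin{proposition}
For every list one can choose $\lambda$ and the $h_j$ so that the following holds. Any sequence of solutions of the models \eqref{family} with $\theta\to0$ has a subsequence along which, in the coordinate $s$, the pair $(\zeta,(\beta\theta)^4G)$ converges to a local solution. The measures converge weakly, and the functions locally uniformly on $[0,s_+)$.
\end{proposition}

\begin{proof}
Constants $c,C>0$ do not depend on $\theta$. Until the end of Step 2, $\lambda$ and the $h_j$ are arbitrary.

\emph{Step 1: a bound on $x$.} The two summands of the spin remain independent in a field, and the second is $O(\theta)$. A field can only increase the mean square of a symmetric spin. So Eq.~\eqref{self}, taken at $q=D$, gives $D\ge c$. At the lowest support point Eq.~\eqref{opt} gives $\chi(0)=K\le\sqrt R\le1$. Hence $\beta x(q)\le1/(D-q)$. The drift of $X$ is therefore bounded on $[0,D/2]$, and the density $P(q,h)$ of $X_q$ is bounded at $q=D/2$. Since $M_h\ge0$, the maximum principle for the Fokker--Planck equation gives $P\le C$ for all $q\in[D/2,D]$.

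The magnetization of $\mu_0$ has positive slope at zero field and approaches $1$ exponentially. That of $\mu_1$ has the sign of the field. Thus $M(D,h)\ge\tanh(c\beta h)$ for $h\ge0$, with some $c\le1$. Let $q\ge D/2$ be a support point with $m=\beta x(q)>0$. On $[q,D]\times[0,\infty)$ the function $\tanh(cmh)$ is a subsolution of $M_q+\frac12M_{hh}+\beta xMM_h=0$, because $\beta x\ge cm$. Also $M(\cdot,0)=0$ by symmetry. Therefore $M(q,h)\ge\tanh(cmh)$ for $h\ge0$.

Use the Cauchy--Schwarz inequality and $R\le1$ on $|h|\le\delta$, and $P\le C$ throughout. For $0<\delta<\bar h\le\infty$ this gives
\begin{equation}\label{split}
\int_{|h|\le\bar h}PM_h\,dh\le C\sqrt\delta+C\big[M(q,\bar h)-\tanh(cm\delta)\big].
\end{equation}
Take $\bar h=\infty$ and $\delta=m^{-2/3}$. As $M\le1+C\theta$ and $m\le\lambda\theta^{-3}$,
\[
m(D-q)\le\chi(q)=K(q)\le C(m^{-1/3}+\theta)\le Cm^{-1/3}.
\]
For $q<D/2$ we already have $\beta x\le C$, and $x$ is constant between support points. So for all $q<D$,
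\begin{equation}\label{apriori}
\beta x(q)\le C(D-q)^{-3/4},\qquad\text{that is,}\qquad x\le Cs^{-3/4}.
\end{equation}

\emph{Step 2: the self-generated field.} From Eq.~\eqref{self} and $P(D,\cdot)\le C$ we get $D\to1$. The Hamiltonian is affine in each spin, $|u|\le1+C\theta$, and $\mu(\{\pm1\})\ge c$. Hence $p/\beta$ tends to the Ising value $e_0=\lim N^{-1}\E\max_{\{\pm1\}^N}(-H)$. It is known~\cite{AC0} that
\[
e_0=\min_\gamma\Big[\Phi_\gamma(0,0)-\frac12\int_0^1q\gamma(q)\,dq\Big].
\]
Here $\gamma\ge0$ is nondecreasing and integrable, and $\Phi_\gamma$ solves Eq.~\eqref{pde} with $\gamma$ in place of $\beta x$ and $\Phi_\gamma(1,h)=|h|$. The minimizer $\gamma_*$ is unique~\cite{CHL}.

By Eq.~\eqref{apriori} and monotonicity, the functions $\beta x\mathbf 1_{[0,D]}$ are precompact in $L^1$. The terminal data tend to $|h|$, the solution is Lipschitz in the $L^1$ norm of $\beta x$, and $p/\beta=\Phi(0,0)-\frac12\int_0^Dq\beta x\,dq$. Every limit is therefore a minimizer, so $\beta x\to\gamma_*$. By convexity $M$ converges locally uniformly for $q<1$. Thus, for each $q<1$, $X_q$ converges in law to the diffusion $X_q^*$ built from $\gamma_*$.

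We need the density much closer to $D$. Let $\tilde P(q,\cdot)$ be the density of $X_q+\chi(q)$. This process has drift $\beta x(M-1)$. We have $M(D,h)=1+O(\theta)$ for $h\ge\frac12$, and the drift of $X$ is nonnegative on $h\ge0$. The martingale property and a Gaussian tail bound therefore give
\[
|M(q,h)-1|\le C\theta+C(D-q)^2\qquad\text{for }h\ge1.
\]
Let $\varphi_\sigma$ be the centered Gaussian density of variance $\sigma$. Then $\int|\varphi_\sigma'|\le C\sigma^{-1/2}$ and $\int_{|h|\ge1}|\varphi_\sigma'|\le C\sigma^{3/2}$. Since $0\le\chi\le1$, Duhamel's formula gives, for $h\ge3$ and $D/2\le q'<q<D$,
\begin{equation}\label{duhamel}
\big|\tilde P(q,h)-(\varphi_{q-q'}*\tilde P(q',\cdot))(h)\big|
\le C\int_{q'}^q\frac{\theta+(D-\sigma)^2}{(D-\sigma)^{3/4}\sqrt{q-\sigma}}\,d\sigma
\le Cs^{-1/4}+C(D-q').
\end{equation}
We used $\theta(D-q)^{-1/4}=\lambda^{1/2}s^{-1/4}$.

Fix $q'=1-\varepsilon$, and let $\theta\to0$ and $q\to1$. The convolution converges uniformly to a continuous function $P_\varepsilon$ that depends only on $\gamma_*$ and $\varepsilon$. The choice $D-q=\theta^2$ shows that $|P_\varepsilon-P_{\varepsilon'}|\le C(\varepsilon+\varepsilon')$ on $[3,\infty)$. So $P_\varepsilon$ converges there uniformly to a continuous function $P_*$, which is the density of $X_1^*$ on that half-line. For fixed $s>0$ we obtain
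\begin{equation}\label{flat}
\limsup_{\theta\to0}\ \sup_{h\ge3}|\tilde P(q,h)-P_*(h)|\le Cs^{-1/4}.
\end{equation}
Since $X_1^*\ge B_1-1$, the function $P_*$ is positive somewhere on $[4,\infty)$. Being continuous and integrable, it takes all sufficiently small positive values there. It does not depend on $\lambda$ or the $h_j$. We can therefore choose a large $\lambda$ and points $h_j\ge4$, necessarily distinct, such that
\begin{equation}\label{weights}
2\lambda P_*(h_j)=w_j .
\end{equation}

\emph{Step 3: localization.} By Eq.~\eqref{apriori} the measures are tight in the coordinate $s$. Pass to a subsequence along which they converge, and define $n_j,\rho_j,k,\mathcal R$ from the limit. Cut $[1,\infty)$ at the midpoints between consecutive $h_j$ into cells $I_j\ni h_j$. The line consists of the cells $\pm I_j$ and the central cell $[-1,1]$. Call an error \emph{negligible} if it is $O(e^{-c/\theta^2})$, uniformly for bounded $s$.

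The terminal function $\Phi(D,\cdot)$ is a sum of terms coming from $\mu_0$ and from each $V_j$ and $V_j'$. At a fixed distance from its center, which is $0$, $h_j$ or $-h_j$, each term is affine up to a negligible error. So on a neighborhood of any cell only one term is not affine.

Adding $u_jh$ to a terminal function replaces the solution by $\Phi(q,h+u_j\chi)+u_jh+u_j^2\chi/2$. The difference of two solutions with the same $x$ obeys a linear diffusion equation with drift $O(\beta)$ and no zeroth-order term. For bounded $s$ this diffusion runs for a time $O(\theta^4)$ and drifts by $O(\theta)$. It leaves a fixed neighborhood of the cell with negligible probability. On each cell, therefore, $\Phi$ differs negligibly from the solution with a single non-affine term. Third derivatives are $O(\beta^2)$, so by interpolation the same is true of the first two derivatives. Up to negligible errors, $|M|\le1$ on the central cell, while on $I_j$
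\[
M=u_j+\theta n_j^\theta(s,z),\qquad M_h=\beta\theta^2n_{j,z}^\theta(s,z),\qquad z=\beta\theta\,(h+u_j\chi-h_j).
\]
Here $u_j=1+\theta\sum_{h_i<h_j}b_i$, and $n_j^\theta\to n_j$ solves Eq.~\eqref{burgers} with the actual $x$.

As a function of $(s,z)$, the density $P$ is bounded and solves Eq.~\eqref{fp} with $(M-u_j)/\theta$ in place of $n$. Its integrals against test functions of $z$ are equicontinuous in $s$. A subsequence thus converges weak-$*$, uniformly for bounded $s$, to a bounded solution of Eq.~\eqref{fp}. By Eq.~\eqref{flat}, this solution is within $CS^{-1/4}$ of $P_*(h_j)$ at $s=S$. The maximum principle, followed by $S\to\infty$, identifies it as $P_*(h_j)\rho_j$. Also $n_{j,z}^\theta\to n_{j,z}$ boundedly, locally uniformly and with constant total mass, hence in $L^1(dz)$. Counting both cells $\pm I_j$ and using Eq.~\eqref{weights}, we find, uniformly for bounded $s$,
\begin{equation}\label{decomp}
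\beta\theta^2K=\beta\theta^2K_{\rm c}+k+o(1),\qquad R=R_{\rm c}+\mathcal R+o(1),
\end{equation}
where $K_{\rm c},R_{\rm c}\ge0$ are the contributions of the central cell.

\emph{Step 4: the central cell drops out.} Fix a real number $s_0<s_+$, and let $s^\theta$ be the smallest support point with $s^\theta\ge s_0$. The value of $x$ at $s^\theta$ stays bounded away from zero, so $s^\theta$ is bounded by Eq.~\eqref{apriori}. Equation~\eqref{split} with $\bar h=1$ and $\delta=\theta^{5/2}$ gives $K_{\rm c}=O(\theta^{5/4})$ there. Hence $\beta\theta^2K_{\rm c}\to0$ at $s^\theta$. Since $\beta\theta^2\chi=\int_0^sx$, Eqs.~\eqref{opt} and \eqref{decomp} give Eq.~\eqref{L1} at every limit point of $s^\theta$. If $s$ is in the limiting support and $s_0<s$, these limit points lie in $[s_0,s]$. Letting $s_0\uparrow s$ proves Eq.~\eqref{L1}.

Next, $d(\beta\theta^2K)/ds=xR$, so
\[
\int_0^{s^\theta}xR\,ds\le k(s^\theta)-k(0)+o(1)=\int_0^{s^\theta}x\mathcal R\,ds+o(1).
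\]
With Eq.~\eqref{decomp} this forces $R_{\rm c}\to0$ in $L^1[0,s_0]$. The function $(\beta\theta)^4G$ has second $s$-derivative $1-R\le1$, and it vanishes with its first derivative on the support. It thus lies between $0$ and $\frac12\dist(s,\supp\zeta)^2$. A subsequence converges locally uniformly on $[0,s_+)$, and the limit satisfies Eq.~\eqref{L2}.
\end{proof}

\subsection{An Ising component in a flat field}

We now design the list. The first lemma holds for every $\zeta$.

\begin{lemma}\label{ising}
Every entry satisfies $\int\rho\,n_z^2\,dz\le b^3/6$. If $\nu$ is uniform on $\{0,2\}$, then $\Delta(s)=\frac43-\int\rho\,n_z^2\,dz$ satisfies, with absolute constants,
\begin{align}
\Delta(s)&\ge c\int\min(|s-s'|,1)\,d\zeta(s'),\label{lower}\\
\Delta(s)&=\frac{16}{15}\int|s-s'|\,d\zeta(s')+O(\varepsilon^2)\qquad\text{if }\supp\zeta\subset[s-\varepsilon,s+\varepsilon],\ \varepsilon\le1.\label{expand}
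\end{align}
\end{lemma}

\begin{proof}
The function $Q=n(b-n)-n_z$ obeys
\begin{equation}\label{Q}
Q_s=\tfrac12Q_{zz}+xnQ_z+(1-x)n_z^2 .
\end{equation}
At $s=0$, $n$ and $n_z$ are the mean and variance of a variable in $[0,b]$. So $Q(0,\cdot)\ge0$, with equality for a two-point law. Hence $Q\ge0$ and $\int\rho\,n_z^2\le\int_0^bn(b-n)\,dn=b^3/6$.

For the two-point law, $n_z\le1$ and
\[
\Delta=\int Q\,n_z\,dz+\int(1-\rho)\,n_z^2\,dz .
\]
The third and fourth cumulants of a bounded variable are at most a constant times its variance in absolute value. So $|n_{zz}|+|n_{zzz}|+|n_{zs}|\le Cn_z$. Consider the diffusion in Eq.~\eqref{rho}, or the one that solves Eq.~\eqref{Q}, started at $(s,z)$. By It\^o's formula, the means of $n_z$ and $n_z^2$ at time $s'$ equal their initial values times $e^{O(|s-s'|)}$. It follows that
\[
Q\ge c\,n_z^2\int_{(s-1)_+}^s(1-x),\qquad 1-\rho\ge c\,n_z\int_s^{s+1}x .
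\]
These two integrals add up to the integral in Eq.~\eqref{lower}. If $\Delta\le\frac13$, then $\int n_z^3\ge(\int n_z^2)^2/\int n_z\ge\frac12$, and Eq.~\eqref{lower} follows. If $\Delta>\frac13$, it is immediate.

Under the assumption of Eq.~\eqref{expand}, the same estimates give
\[
Q=(1+O(\varepsilon))\,n_z^2\int_0^s(1-x),\qquad 1-\rho=(1+O(\varepsilon))\,n_z\int_s^\infty x .
\]
As long as $x=1$ we have $n=1+\tanh(z+s)$. Hence $\int n_z^3=\int\cosh^{-6}z\,dz+O(\varepsilon)=\frac{16}{15}+O(\varepsilon)$.
\end{proof}

\subsection{Rare levels}

Let $\pi$ be a finitely supported law. For $z\in\mathbb R$, let $V$ have law proportional to $e^{zv}d\pi(v)$, and let $W_t=z+tV+B_t$ with $B$ independent of $V$. Define
\[
r_\pi(t)=\int\E\big[\Var(V\,|\,W_t)^2\big]\,dz .
\]
This function will be the contribution of one entry to $\mathcal R$.

\begin{lemma}\label{bump}
Let $f>0$ be continuous on $[0,1]$. The measure $tf(t)\,dt$ on $[0,1]$ is a weak limit of measures $t\,r(t)\,dt$, where $r=\sum_jc_jr_{\pi_j}$ is a finite sum, the $c_j>0$ are distinct, and each $\pi_j$ is a three-point law with smallest point $0$.
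\end{lemma}

The proof uses the sharp threshold for detecting a rare value in Gaussian noise, which is known in estimation theory as the all-or-nothing phenomenon~\cite{RXZ}. The third level keeps that value rare for every $z$.

\begin{proof}
Let $E_z(t)$ be the conditional entropy of $V$ given $W_t$. By Refs.~\cite{GSV,GWSV}, $E_z'=-\frac12\E\Var(V|W_t)$ and $E_z''=\frac12\E[\Var(V|W_t)^2]$. Both $E_z$ and $E_z'$ vanish at infinity, so
\begin{equation}\label{entropy}
\int_t^\infty(t'-t)\,r_\pi(t')\,dt'=2\int E_z(t)\,dz .
\end{equation}
Fix $t_0\in(0,1)$ and take $\pi\propto\delta_0+e^{-L}\delta_v+\delta_b$ with $v^2=2L/t_0$.

First let $b\to\infty$. For $z>0$ the law of $V$ concentrates at $b$, and $E_z\to0$. For $z<0$ it tends to the law on $\{0,v\}$ with odds $e^{-L-\omega}$, where $\omega=-vz$. For $b\ge2v$ we have $E_z(t)\le E_z(0)\le C(1+v|z|)e^{-v|z|}$. So the limit may be taken under the integral in Eq.~\eqref{entropy}.

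For the two-point law, the posterior log-odds given $V=v$ are $\Lambda=-L-\omega+v^2t/2+vB_t$, and
\[
E_z(t)=\frac{\E\big[\log(1+e^{-\Lambda})+e^{-\Lambda}\log(1+e^\Lambda)\big]}{1+e^{L+\omega}} .
\]
The expression in brackets is $(-\Lambda)_++O(1)$. For fixed $t$ its mean is $L(1-t/t_0)_++O(\omega+\sqrt L)$. Integration over $z<0$ gives $v^{-1}Le^{-L}[(1-t/t_0)_++o(1)]$ as $L\to\infty$.

Thus, along a suitable sequence and after multiplication by constants, the left side of Eq.~\eqref{entropy} tends to $(1-t/t_0)_+$ for all $t\ge0$. Differentiating twice, we see that these multiples of $t\,r_\pi\,dt$ converge vaguely to $\delta_{t_0}$ on $(0,\infty)$. The case $t=0$ shows that their total masses tend to $1$, so the convergence is weak. Finite positive combinations of the $\delta_{t_0}$ approximate $tf\,dt$. A small change makes the coefficients distinct.
\end{proof}

\subsection{Building the order parameter}

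Fix a sum $r=\sum_{j\ge2}c_jr_{\pi_j}$ as in Lemma~\ref{bump}, and a small $\tau>0$. Constants may depend on this sum but not on $\tau$. Let $\nu_1$ be uniform on $\{0,2\}$, and put
\[
w_1=\tfrac34\big(1+\tfrac25\tau\big),\quad b_1=2;\qquad w_j=\tfrac15c_j\tau^3,\quad b_j=2\tau^{-1/2}\max\supp\pi_j\quad(j\ge2).
\]
Set $\bar k=\sum_jw_jb_j$ and $t=(\bar k+\tau/2-s)/\tau$. For $j\ge2$, define $\nu_j$ by
\begin{equation}\label{nu}
\int e^{zv+(\bar k-\tau/2)v^2/2}\,d\nu_j(v)\propto\Big(\int e^{zv/\sqrt\tau-v^2/2}\,d\pi_j(v)\Big)^2 .
\end{equation}
Expanding the square shows that this defines a finitely supported law with extreme points $0$ and $b_j$.

Consider any local solution of this list. By Lemma~\ref{ising}, the entries $j\ge2$ contribute $\frac45\tau^{3/2}r^\tau$ to $\mathcal R$, with a function $0\le r^\tau\le C$. So
\begin{equation}\label{defect}
1-\mathcal R=w_1\Delta-\tfrac25\tau-\tfrac45\tau^{3/2}r^\tau .
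\end{equation}
By Eq.~\eqref{L2}, $g=g'=0$ on the support; at a finite $s_+$ this holds by continuous extension. Hence $1-\mathcal R$ has mean zero between any two support points $s'<s''$, and the mean of $\Delta$ there is $O(\tau)$. By Eq.~\eqref{lower}, this mean is at least $\frac c4\min(s''-s',1)$. The support therefore has diameter $O(\tau)$. At $s_+$ all the $\rho_j$ equal $1$, so Eq.~\eqref{L1} gives $\int s\,d\zeta=\bar k$.

In the coordinate $t$, then, $\zeta$ has mean $\frac12$ and bounded extreme support points $t_-\le t_+$. Put
\[
d(t)=\int|t-t'|\,d\zeta(t'),\qquad y=\frac{d-1/2}{\sqrt\tau},\qquad \hat g=\frac{5g}{4\tau^{7/2}} .
\]
The function $y$ is convex, and it is affine off the support. Equations~\eqref{expand} and \eqref{defect} give, for bounded $t\ge t_-$,
\begin{equation}\label{key}
\hat g_{tt}=y-r^\tau+O(\sqrt\tau),\qquad x=\tfrac12+\tfrac12\sqrt\tau\,y'\quad\text{a.e.}
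\end{equation}

We draw three conclusions as $\tau\to0$. The arguments apply along any sequence of local solutions, so the conclusions are uniform over them.

(a) \emph{$t_-\to0$, $t_+\to1$, and $x\to\frac12$ on $(0,1)$.} We have $d(t_-)=\frac12-t_-$ and $d(t_+)=t_+-\frac12$. The condition $\mathcal R\le1$ at these points gives $t_-\le O(\tau)$ and $t_+\ge1-O(\tau)$. Two integrations by parts give $\int_{t_-}^{t_+}y\,\hat g_{tt}=0$. By Eq.~\eqref{key}, $y$ is then bounded in $L^2[t_-,t_+]$. Since $d$ is $1$-Lipschitz, $d\to\frac12$ uniformly on $[t_-,t_+]$. This gives the limits of $t_\pm$, and by convexity $d'=2x-1\to0$ inside.

(b) \emph{$r^\tau\to r$ boundedly on $(0,1)$.} In the variables $t$, $\bar z=z/\sqrt\tau$ and $\bar n=\sqrt\tau\,n_j$, the equations for an entry $j\ge2$ contain $\tau$ only through $x$. By (a) and Eq.~\eqref{nu}, $\bar n$ at $t=2$ does not depend on $\tau$, and $\rho_j=1$ at $t=-1$. By continuous dependence we may replace $x$ by its limit, which equals $0$ for $t<0$, $\frac12$ on $(0,1)$, and $1$ for $t>1$. The Cole--Hopf transformation and Eq.~\eqref{nu} then give
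\[
\bar n=2\,\partial_{\bar z}\log\int e^{\bar zv-tv^2/2}\,d\pi_j(v),\qquad 0\le t\le1 .
\]
The drift $\bar n/2$ is $\E(V|W_t=\bar z)$, which is the drift of $W$ in its own filtration. So $\rho_j$ is the density of $W_t$ started from Lebesgue measure. Also $\bar n_{\bar z}=2\Var(V|W_t=\bar z)$. The entry contributes $4w_j\tau^{-3/2}r_{\pi_j}=\frac45\tau^{3/2}c_jr_{\pi_j}$, as claimed.

(c) \emph{For small $\tau$, $g>0$ wherever $t\ge1+\eta$ and $s\ge0$.} For $t\ge t_+$ we have $d=t-\frac12$. By Eq.~\eqref{key}, $\sqrt\tau\,\hat g$ and its derivative converge to $(t-1)^3/6$ and its derivative, uniformly for bounded $t\ge1+\eta$. For $t$ larger than a constant, Eqs.~\eqref{lower} and \eqref{defect} give $g''>0$.

On $[t_-,t_+]$, Eq.~\eqref{key} and the conditions on $\hat g$ say that $y$ is the least-squares convex fit to the source $r^\tau+O(\sqrt\tau)$. This characterization of convex regression is due to Groeneboom, Jongbloed and Wellner~\cite{GJW}. The sources from Lemma~\ref{bump} may be very large near $t=0$, so we need the following stability property.

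\begin{lemma}\label{stable}
Call a triple $(r,y,g)$ of continuous functions on $[0,1]$ a \emph{fit} if $r,g\ge0$, $y$ is convex, $g''=y-r$, $g=g'=0$ at both ends, and $y$ is affine on each component of $\{g>0\}$. Suppose that $(f,y_0,g_0)$ and $(r_i,y_i,g_i)$ are fits and that $t\,r_i\,dt\to tf\,dt$ weakly on $[0,1]$. Then $y_i\to y_0$ and $g_i\to g_0$ locally uniformly on $(0,1)$.
\end{lemma}

\begin{proof}
At a zero of $g_i$ we have $g_i''\ge0$, so $y_i\ge0$. Between zeros $y_i$ is affine, so $y_i\ge0$ everywhere. Also $\int ty_i=\int tr_i$ is bounded. By convexity, a subsequence of the $y_i$ converges locally uniformly on $(0,1)$ to a convex $y\ge0$.

On a component $(t_1,t_2)$ of $\{g_i>0\}$, $y_i$ is affine and nonnegative, and $\int(t-t_1)g_i''=0$. Hence
\[
\tfrac16(t_2-t_1)^2\sup_{(t_1,t_2)}y_i\le\int_{t_1}^{t_2}(t-t_1)\,y_i=\int_{t_1}^{t_2}(t-t_1)\,r_i\le\tfrac12\|f\|_\infty(t_2-t_1)^2+o(1).
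\]
The error is uniform in $t_1,t_2$. Indeed, the distribution functions of $t\,r_i\,dt$ converge uniformly, and $(1-t_1/t)\mathbf 1_{(t_1,t_2)}$ has total variation at most $2$. Since $g_i''\le y_i$, integration from the nearer end of the component gives
\[
g_i(t)\le\tfrac32\|f\|_\infty\min(t,1-t)^2+o(1).
\]
The $g_i$ are thus bounded and locally uniformly semiconcave. A further subsequence converges locally uniformly to a function $g$ with $g''=y-f$ and $0\le g\le C\min(t,1-t)^2$. The limit $y$ is affine on the components of $\{g>0\}$.

Being convex and nonnegative, $y$ has limits in $[0,\infty]$ at both ends, and the quadratic bound on $g$ makes them finite. So $(f,y,g)$ is a fit. Integration by parts now gives
\[
\int(y-y_0)^2=\int(y-y_0)(g-g_0)''=-\int g_0\,dy'-\int g\,dy_0'\le0 .
\]
Hence $y=y_0$ and $g=g_0$, and the whole sequence converges.
\end{proof}

\begin{proof}[Proof of the Theorem]
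Choose a smooth $g_0\ge0$ on $\mathbb R$ whose zero set is exactly $A$. Put $y_0(t)=C_0+\int_0^t\alpha((0,t'])\,dt'$, with $C_0$ so large that $f=y_0-g_0''>0$ on $[0,1]$. Then $(f,y_0,g_0)$ is a fit. Lemma~\ref{bump} supplies a sequence of sums $r$ that approximate $f$.

For the $i$th sum take a small $\tau_i$ and any local solution. In Eq.~\eqref{key}, add a constant of order $\sqrt{\tau_i}$ to both $y$ and the source, so that the source is nonnegative. Then map $[t_-,t_+]$ affinely onto $[0,1]$ and divide $\hat g$ by $(t_+-t_-)^2$. The result is a fit. By (a) and (b), if $\tau_i\to0$ fast enough, these fits satisfy the hypothesis of Lemma~\ref{stable}, whichever local solutions are chosen.

Hence $\hat g\to g_0$ and $y\to y_0$ locally uniformly on $(0,1)$. The first limit and (c) give property (i), with $g$ in place of $G$ and for $s\ge0$. The second gives $y''\to\alpha$ vaguely and $y'\to\alpha((0,t])$ in $L^1_{\rm loc}$. With (a) and Eq.~\eqref{key}, this gives (ii) and (iii) for $\kappa=\sqrt{\tau_i}/2$. So for some large $i$, every local solution of the $i$th list has properties (i)--(iii). Fix that list.

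Property (i) is automatic for $q\ge D$. For $q\le D$ it is a strict inequality on a compact subset of $[0,s_+)$, because $t_-<\eta$. Properties (ii) and (iii) are open under weak convergence. By the Proposition, for small $\theta$ every solution of the model \eqref{family} therefore reproduces $\alpha$ to accuracy $\eta$, with
\begin{equation}\label{scales}
\ell=\frac{\tau_i}{(\beta\theta)^2},\qquad a=\frac{\bar k+\tau_i/2}{(\beta\theta)^2}.
\end{equation}
Fix such a $\theta$, small enough that $\supp\mu_1\subset[-\eta,\eta]$ and $\beta_*=\lambda\theta^{-3}>1/\eta$.

Finally, let $(\mu,\beta)\to(\mu_0*\mu_1,\beta_*)$. The solutions stay in a compact set. By continuity of $\mathcal P$, their limits are solutions, and the functions $G$ converge locally uniformly. The same openness shows that (i)--(iii) hold in a neighborhood.
\end{proof}

\section{Discussion}

As an example, let $\alpha$ be uniform on $\{1/m,\dots,(m-1)/m\}$, with $m\ge2$, and let $\eta<1/(4m)$. By (i) and (ii), the support has $m+1$ clusters in the window, separated by $m$ gaps. Replacing the weights of $\mu_1$ by nearby symmetric rational weights turns it into the spectrum of a diagonal operator $\hat U_1$. To break the symmetry, add a small multiple of the quadrupole operator $\mathrm{diag}(-2,1,1)$, acting on a further tensor factor. This keeps $\Tr\hat U=0$ and makes $\Tr\hat U^3\ne0$. The Theorem allows both changes, so we have proved the following.

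\begin{corollary}
Let $\hat U_0\ne0$ be a reflection-symmetric diagonal operator and let $m\ge1$. There are traceless diagonal operators $\hat U=\hat U_0\otimes1+1\otimes\hat U_1$, with $\|\hat U_1\|$ arbitrarily small, for which every Parisi function has at least $m$ jumps throughout some open interval of temperatures. One can take $\hat U$ either with or without reflection symmetry.
\end{corollary}

The examples are finely tuned, but the effect is typical in the topological sense once we allow infinitely many levels. Give the symmetric compactly supported laws the $L^\infty$ distance between their quantile functions. This is a complete metric space, and the finitely supported laws are dense in it. The distance from $\mu_0$ to $\mu_0*\mu_1$ is at most $\eta$. By the Theorem, the laws with at least $m$ jumps in every solution, at some $T<1/m$, contain an open dense set. Baire's theorem then gives the second consequence.

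\begin{corollary}
For a dense $G_\delta$ set of symmetric bounded spin laws, there are temperatures $T_m\to0$, depending on the law, at which every Parisi function has at least $m$ jumps.
\end{corollary}

The window resembles the bifurcation studied in Ref.~\cite{STC}. A nonzero overlap splits about a point $\tilde x>0$, here $\tilde x=\frac12$, and the identity $\int s\,d\zeta=\bar k$ plays the role of the branching condition. In Ref.~\cite{STC} the random field behind the bifurcation comes from the asymmetry of $\hat U$. Here it comes from the glass that has already frozen, which is why the symmetry can be kept. For the Ising spin, Lopatto~\cite{Lop} excludes gaps by showing that $\Gamma'$ cannot have an interior maximum on a gap. The rare levels of Lemma~\ref{bump} create such maxima.

The result has definite limits. For a fixed list, Eq.~\eqref{scales} gives a window of width of order $T^{4/3}$, and the added levels have weights exponentially small in $T^{-2/3}$. The shape is prescribed only approximately and only in this window, so we do not obtain an exactly $k$-step solution. Our statements concern the optimizers of Eq.~\eqref{parisi}; we do not study the overlap distribution at finite $N$. They do not contradict the expansions near $T_c$~\cite{sym,STC}, and they do not decide whether the particular operators of Ref.~\cite{STC} have a jump there.

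\section{Conclusions}

Neither reflection symmetry nor closeness to the Ising spin bounds the number of jumps of $q(x)$ in the GSK model. For every nonzero symmetric operator, a suitable small splitting of the levels makes a rescaled piece of $q(x)$ approximate any given bounded nondecreasing profile, jumps included, in an interval of low temperatures. Pair interactions between scalar spins are sufficient for this.

\end{document}
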